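Claude

*Autonomous unpublished manuscript*

UDC 519.854

# Ackermannian Estimates of the Number of Iterations of Gomory's All-Integer Algorithm under Fair Row Rules

**Abstract.** Call a run of Gomory's all-integer algorithm fair if a row that stays negative from iteration τ onward is selected within ⌈Lτ^{1/3}⌉ iterations, where L is fixed. For every L we construct solvable problems with 6d+19 nonbasic variables and entries O(m+d⁵L³) on which every fair run takes at least F_d(m) iterations. Here F_d is the d-th function of the Ackermann hierarchy. In particular, the number of iterations has no primitive recursive bound under the cyclic rule, nor, with high probability, under the random rule. An upper estimate for fair runs shows that the level in the hierarchy is correct up to a constant factor.

**1.** Gomory's all-integer algorithm [1] leaves open the choice of the row that generates the cut. Finkelstein [2] proved that, whatever the choice, a solvable problem with r+1 nonbasic variables and entries at most q can require about q^{r−2}/r iterations. For fixed r this is polynomial in q. Slow examples for the fractional algorithm are given by Jeroslow and Kortanek [4] and by Lee [5], and estimates obtained from regular partitions are surveyed in [6].

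The algorithm is finite on solvable problems provided that a row which remains negative is eventually selected. We show that under a mild quantitative form of this condition, its worst case is Ackermannian. The condition holds for cyclic selection, for selection of the row that has waited longest and, with high probability, for random selection. Unlike the estimate in [2], ours is not claimed for all rules. For example, it does not cover selection of the most negative row.

The main difficulty is that the tableau contains the sign conditions of its initial nonbasic variables. A very long run travels far from the initial point and violates such conditions, and a fair rule will generate cuts from them wherever they stand in the tableau. We arrange that only four of them are violated, and that their cuts take part in the slow process.

**2.** As in [2], a problem T₀ is an integer tableau

$$x_i=x_{i0}+\sum_{j=1}^r x_{ij}(-t_j),\qquad i=0,1,\dots,n.$$

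We maximize x₀ over nonnegative integers x₁,…,x_n, among which are the initial nonbasic variables t_j. The tableau is *l-normal*: its columns **x**₁,…,**x**_r are lexicographically positive. Let q be the largest absolute value of its entries. We regard rows as affine forms. The *value* of a row is its constant term, and a row is *negative* if its value is.

An iteration ([1]; see also [3]) selects a negative row ξ₀+Σξ_jt_j other than x₀. Among the columns with ξ_j>0, let **x**_s be lexicographically least. Put μ_s=1. For the other such columns let μ_j≤∞ be the supremum of the integers μ with **x**_j−μ**x**_s≻0. With λ=max ξ_j/μ_j, the cut

$$t'=\lfloor \xi_0/\lambda\rfloor+\sum_j\lceil \xi_j/\lambda\rceil\,t_j \tag{1}$$

replaces t_s as a nonbasic variable. Each column j≠s becomes **x**_j−⌈ξ_j/λ⌉**x**_s. Cuts are not kept as rows. We call this a *pivot* on the selected row.

**3.** Let L be a positive integer. A run is *L-fair* if the following holds for every τ≥1: a row that is negative before each of the ⌈Lτ^{1/3}⌉ iterations beginning with the τ-th is selected in one of them.

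We use the fast-growing functions (see [7])

$$F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{(x+1)}(x),$$

where the superscript denotes iteration. They are monotone in k and x. We have F₂(x)≥2^x, the number F₃(x) exceeds a tower of x twos, and F_d(d) eventually exceeds every primitive recursive function of d.

**4. Theorem 1.** *On a solvable problem, an L-fair run has at most F_{2r+3}(r+q+L) iterations.*

*Proof.* We combine Gomory's finiteness argument with the usual count for lexicographically decreasing sequences of controlled growth. Label the tableaux consecutively, starting from r+q+L. An iteration changes a bound M on the entries to at most M²+M.

A solvable system of integer inequalities in r variables has an integer solution bounded by r+1 times the largest absolute subdeterminant of its augmented matrix [8, §17.1]. Since the cuts are valid, the value of x₀ never falls below −((r+1)q)^{r+3}. So in the tableau labelled τ every entry is less than F₃(τ), and so is the excess of x₀ over its optimum.

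Take, in order, the r rows whose linear parts are independent of the rows above them. Their vector of values decreases lexicographically at each iteration. An *i-block* is a maximal sequence of consecutive tableaux in which the first r−i of these values are constant. We claim that an i-block beginning at label τ ends before label F_{2i+3}(τ). This is clear for i=0.

Within an i-block, the next of the r rows does not increase. It is not selected there, because selection would increase it. Hence the block consists of at most F₃(τ) blocks of order i−1, followed by a tail in which this row is a negative constraint row. By fairness, a tail beginning at label τ′ ends before τ′+τ′²≤F₃(τ′). With k=2i+1, the block therefore ends before

$$F_k^{(F_3(\tau)+1)}(\tau)\le F_{k+1}(F_3(\tau))\le F_{k+2}(\tau).$$

The whole run is an r-block. ∎

**Theorem 2 (main).** *Let d≥2, m≥1 and L≥1 be integers. There is a solvable problem T₀ with*

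$$r=6d+19,\qquad n=21d+47,\qquad q\le 2m+c\,d^5L^3,$$

*where c is an absolute constant, on which every L-fair run has at least F_d(m) iterations. The same estimate holds for the run that always selects the first negative row.*

**5.** We first study an auxiliary tableau T\* that lacks the sign conditions of its nonbasic variables (§§6–7). We then construct a problem T₀ all of whose runs lead to T\* (§8). Two devices come from [2]: a group of rows whose sum stays negative, and an adjoined column that makes the problem solvable. All pivots are verified by the following lemma.

**Lemma 1.** *Suppose that ξ_s>0 in the selected row, and that exchanging t_s for the form (1) with λ=ξ_s gives an l-normal tableau. Then the algorithm makes exactly this exchange.*

*Proof.* If j≠s and ξ_j>0, then **x**_j≻⌈ξ_j/ξ_s⌉**x**_s⪰**x**_s. So **x**_s is the least eligible column and μ_j≥ξ_j/ξ_s. Hence λ=ξ_s. ∎

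A column whose first nonzero entry lies above that of the pivot column stays lexicographically positive and does not affect the other columns. We may delete it for as long as this remains true.

**6.** The tableau T\* has N=6d+11 integer variables:

$$\theta,\ u_1,\dots,u_4;\quad v_1,v_2,v_3;\quad a,\ p_1,\dots,p_7;\quad b_1,\dots,b_d;\quad e_j,\ y_j,\ z_{j1},z_{j2},z_{j3}\ \ (2\le j\le d).$$

For s∈{1,2,3}, let s′ and s″ be the other two indices. For i∈{1,2,3,4}, let i′ be its partner in the pair {1,2} or {3,4}. The symbol [s=1] is 1 if s=1 and 0 otherwise. Put

$$\theta_1=\theta_2=1-\theta,\qquad \theta_3=\theta_4=\theta,\qquad w=2\sum u_i+\theta-20,$$

$$\psi_s=2p_{2s}-p_{2s-1}-p_{2s+1},\qquad Q=(120dL)^3.$$

The positive integer Γ is chosen in Lemma 7.

**Tableau T\*.** The *control rows* are, for 1≤k≤7, 2≤j≤d and 1≤s≤3,

$$\begin{aligned}
P_k&=7p_k+k-1-a, & B&=42b_1+41-a,\\
E_j&=2e_j+1-b_j, & C_{j-1}&=2+y_j-b_{j-1},\\
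U_{js}&=4z_{js'}+4z_{js''}-8z_{js}+4+[s=1]\,(b_j-2e_j), & U'_{js}&=U_{js}+8\psi_s,\\
Y_j&=z_{j1}+z_{j2}+z_{j3}-6y_j-3b_{j-1}+4.
\end{aligned}$$

There are also the rows

$$\begin{aligned}
C_d&=2m-b_d, & C_0&=Q-1+Qa-w-v_1-v_2-v_3,\\
V_s&=8(2v_s-v_{s'}-v_{s''})+[s=1]\,(5-P_1), & D_i&=\Gamma(u_i-2u_{i'}+2).
\end{aligned}$$

The tableau begins with

$$C_d,\ \dots,\ C_1,\quad B+1,\quad \sum_k(6-P_k)+\sum_j(1-E_j),\quad C_0,\quad \sum_{j,s}(z_{js}+1). \tag{2}$$

The three new rows in (2) serve only to order the columns. The remaining control rows come next, then the V_s, and last the D_i.

Informally, a is a clock and C₁,…,C_d are nested counters. The rows U and U′ record the elapsed time in a coefficient, and Y_j makes this coefficient the amount by which C_{j−1} is refilled. The rows V slow the clock down. The rows D will become the four violated sign conditions.

For a form x, write x̂ for x minus its current value. The nonbasic variables will always have the form

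$$\begin{gathered}
\hat a,\quad \hat p_k,\quad \hat b_j,\quad \hat e_j,\qquad \hat v_s+\alpha_s\hat a,\qquad \beta_j\hat b_j-\hat y_j,\qquad \beta_{js}\hat b_j+\varepsilon_{js}\hat\psi_s-\hat z_{js},\\
\varphi_i=u_i-\kappa_i\theta_i\quad(1\le i\le4),\qquad \varphi^*=\varphi_o+\theta_o ,
\end{gathered} \tag{3}$$

with integer parameters and an index o∈{1,2,3,4}. Initially u₁=u₂=5 and all other variables are zero, while α_s=ε_{js}=0, β_j=3, β_{js}=6, κ_i=5 and o=3. Denote the initial forms (3) by t₁,…,t_N. They are unimodular coordinates. At t=0 only D₁ and D₂ are negative.

Let h be the number of pivots made so far on rows D. We shall have

$$\kappa_1+\kappa_2=10+\lceil h/2\rceil,\qquad \kappa_3+\kappa_4=10+\lfloor h/2\rfloor,\qquad o\in\{3,4\}\iff h\text{ is even}. \tag{4}$$

**Lemma 2.** *Under (3) and (4) the tableau is l-normal.*

*Proof.* Substitution gives

$$w=h+2\sum\varphi_i+\varphi^*-\varphi_o. \tag{5}$$

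Increase one nonbasic variable, keeping the others fixed. The first row of (2) that changes is:

- C_j, for the variables belonging to b_j and y_{j+1};
- B+1, for â;
- the next row, for p̂_k and ê_j;
- C₀, for φ_i, φ\* and the variables belonging to v_s;
- the last row, for the variables belonging to z_{js}.

In each case that row decreases. ∎

Each exchange described below preserves (3) and (4). By Lemmas 1 and 2, it is therefore the one the algorithm makes.

**7.** We follow a run on T\* until C_d first becomes negative.

**Lemma 3.** *The value of ΣD_i is −Γ(2+⌊h/2⌋), so some D_i is always negative. A pivot on D_i increases κ_i by 1 and sets o=i. It lowers C₀ by 1 and changes the value of no other row except the rows D.*

*Proof.* We have θ_o=φ\*−φ_o, which has value 0. So the u_i in the pair containing o have value 0, and in the other pair u_i has value κ_i. The first claim now follows from (4).

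If D_i is negative, then i lies in the other pair, θ_i=1−θ_o, and ρ=2κ_{i′}−κ_i≥3. Moreover,

$$D_i/\Gamma=(2-\rho)+\rho\varphi^*-\rho\varphi_o+\varphi_i-2\varphi_{i'}.$$

With λ=Γρ the cut is −1+φ\*−φ_o+φ_i=φ_i−θ_i, and it replaces φ\*. It is the new φ_i, and the old φ_i is the new φ\*. The last claim follows from (5). ∎

Divide the run into *rounds* 0,1,2,…, each ending with a pivot on C₀. Round ν is *active* if ν≡1 (mod 7), and *passive* otherwise. A round is *regular* if both of the following hold:

- its last pivot replaces â by â−1;
- at that moment no control row is negative, nor, in a passive round, any row V_s.

In Lemmas 4 and 5 we assume that all earlier rounds were regular. Thus a=ν in round ν.

**Lemma 4.** *A round contains at most 3d−1 pivots on control rows. The three ordering rows in (2) stay nonnegative. The variables p_k, b_j, e_j, y_j, z_{js} have values O(a+1). The row C_d stays nonnegative while b₁<F_d(m).*

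*Proof.* Pivots on V and D do not affect the control rows.

*The clock.* In a round ν≥1, the row P_k with k≡ν (mod 7) equals 7p̂_k−â−1, and the other rows P are nonnegative. Its cut is p̂_k−1. In the same way, B raises b₁ by 1 when 42 divides ν, and E_j raises e_j by 1 after b_j has become even. Hence −1≤P_k≤6, B≥−1 and |E_j|≤1. After the pivot on P_k, the form ψ_s has value −1 if k=2s−1, value 1 if k=2s, and value 0 otherwise.

*The rows U and U′.* We claim that throughout round ν=7l the three z_{js} have a common value Z≥0, with ε_{js}=0 and β_{js}=6+l. This holds for l=0. In the next six rounds b_j is constant and b_j−2e_j∈{0,1}.

As long as ε_{js′}=ε_{js″}=0, a pivot on U_{js} or U′_{js} has λ=8 and exchanges the variable belonging to z_{js}. It sets ε_{js}=0 or ε_{js}=1 respectively, and

$$\beta_{js}:=\Big\lceil \tfrac12(\beta_{js'}+\beta_{js''})+\tfrac18[s=1]\Big\rceil. \tag{6}$$

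When ψ_s becomes −1, the row U′_{js} has value −4 or −3, and the other five rows U, U′ with this j are positive. Its pivot lowers z_{js} to Z−1, and all six rows are then nonnegative.

In the next round ψ_s rises by 2. Since ε_{js}=1, this carries z_{js} to Z+1. Of the six rows only U_{js} is now negative, and its pivot restores z_{js}=Z and ε_{js}=0.

This happens for s=1,2,3 in turn, and (6) gives 7+l each time. In a round divisible by 7, an increase of b_j raises the three z_{js} equally, and the rows U, U′ stay positive. This proves the claim.

*The counters.* Let 2≤j≤d. When the z_{js} are equal, the pair (Y_j, C_{j−1} mod 3) starts at (4,2). Two successive increases of b_{j−1} take it to (1,1) and then to (−2,0). They do not make C_{j−1} negative. The temporary changes of one z_{js} by ±1 do not make Y_j negative.

The value Y_j=−2 occurs in a round ν=42k, where b₁=k and all β_{js}=6(k+1). The pivot on Y_j has λ=6 and exchanges the variable belonging to y_j. It lowers y_j by 1, sets β_j=3(k+1), and returns the pair to (4,2).

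Only at this moment can C_{j−1} become negative. It then has value −1, coefficient β_j on b̂_j, and two coefficients −1. So its cut is b̂_j−1. This pivot raises y_j by 3(k+1) and each z_{js} by 6(k+1). It leaves Y_j=4 and gives C_{j−1}=3k+2. The initial state is the case k=0.

Each of the rows Y_j, C_{j−1}, E_j is thus used at most once in a round, and never in a round that uses U or U′. This gives the count 3d−1. The bounds on the values follow from 0≤b_j≤a, −1≤C_{j−1}≤3a+2 and |Y_j|≤5.

Finally, suppose that b_j increases when b₁=k, or that k=0 and the run is starting. Let G_j(k) be the value of b₁ at the next increase of b_j. For j≥2 this requires 2k+2 increases of b_{j−1}. Hence

$$G_1(k)=k+1,\qquad G_j(k)=G_{j-1}^{(2k+2)}(k),$$

and G_j≥F_{j−1} by induction. When b_d reaches 2m+1, we therefore have

$$b_1\ge F_{d-1}^{(2m+1)}(0)\ge F_{d-1}^{(m+1)}(m)=F_d(m).\qquad∎$$

**Lemma 5.** *A pivot on a row V lowers C₀ by 1 or 2. It decreases no α_s and raises Σα_s by at most 1. In a passive round such pivots lower C₀ by at most 4 in total. In an active round, after the pivot on P₁, some V_s is always negative, and any ten pivots on rows V raise min α_s by at least 1.*

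*Proof.* The pivot on V_s has λ=16 and exchanges the variable belonging to v_s. It sets

$$\alpha_s:=\Big\lceil\tfrac12(\alpha_{s'}+\alpha_{s''})+\tfrac1{16}[s=1]\Big\rceil .$$

This preserves α₁−1≤α₂,α₃≤α₁ and gives the assertions about a single change of α.

The pivot raises v_s to ⌈(v_{s′}+v_{s″})/2⌉. The one exception is s=1 with P₁=6, when the new value is ⌊(v₂+v₃)/2⌋+1. The equality P₁=6 holds exactly in active rounds after the pivot on P₁, and then ΣV_s=−1.

A regular passive round ends with v₁=v₂=v₃, and the last pivot of any round subtracts α_s from v_s. So an active round starts with the v_s differing by at most 1, and pivots on V preserve this property. A passive round starts with the v_s differing by at most 2, and pivots on V do not raise their maximum. The bounds on C₀ follow.

In an active round, at most four pivots on V can occur while one of the v_s stays fixed. So ten of them include a pivot on V₁ followed by pivots on V₂ and V₃. After these, every α_s exceeds the former minimum. ∎

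Let S_ν be the value of Q+Σα_s at the start of round ν. From now on we number the iterations on T\* starting from N+9, as they will be numbered in T₀.

**Lemma 6.** *In an L-fair run, and in the first-row run, every round is regular. Round ν starts with S_ν/2≤C₀<S_ν and has at most 2S_ν iterations. Moreover, S_ν≥Q+3⌊ν/7⌋.*

*Proof.* We use induction on ν and write S=S_ν. The initial value of C₀ is Q−1. Since ν+1≤3S, the first 2S iterations of the round have numbers at most N+8+2(ν+1)S≤8S². For these iterations the waiting time allowed by fairness is at most

$$\Delta=\lceil 2LS^{2/3}\rceil\le S/(40d).$$

An iteration lowers C₀ by at most 2, and 2(3d+13)Δ<S/2. So C₀ stays nonnegative during the first (3d+13)Δ iterations. Fairness and Lemmas 4 and 5 now give the following.

(i) The first (3d+3)Δ iterations contain all the control pivots of the round and, if it is passive, all its pivots on V.

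(ii) If the round is active, the next 10Δ iterations contain at least ten pivots on V.

(iii) Once C₀ is negative, it is selected within Δ iterations.

For the first-row run, (i)–(iii) follow directly from the order of the rows.

By Lemma 3 the run cannot stop, and every pivot on D or V lowers C₀. So C₀ is selected within 3d+S+Δ≤2S iterations. At that time its value lies between −2Δ−2≥−S/2 and −1. By (5), its coefficient on â is S_{ν+1}≥S, and its other nonzero coefficients are −1 or −2. The cut is therefore â−1, and the new value of C₀ lies in [S_{ν+1}/2, S_{ν+1}).

By (ii), every active round raises min α_s. This gives the last assertion. ∎

**Lemma 7.** *One can choose Γ=O(dQ) so that, throughout the runs of Lemma 6, the values satisfy*

$$-\sum_i D_i\ \ge\ 37\Big(1+\sum_l|t_l|\Big). \tag{7}$$

*Proof.* The cuts do not depend on Γ. A passive round ν contains at least S_ν/2−4≥S_ν/4 pivots on D. Round 0 is passive, no two active rounds are adjacent, and S_{ν+1}≤3S_ν. Hence a≤2h and |C₀|≤S_ν≤36h+Q during round ν.

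The definition of C₀ now gives Σv_s=O(Q(h+1)), and the v_s differ by at most 2. Also 0≤u_i≤10+h and θ∈{0,1}. Together with Lemma 4, this gives |t_l|=O(Q(h+1)), with an absolute constant. By Lemma 3 the left side of (7) is at least Γ(h+1)/2. ∎

**8.** Regard the rows of T\* as affine functions of t. Put s_l=t_l for l≤N and s₀=0. Introduce further variables s_{N+1}, s_{N+2}=γ, η₁,…,η₄, ζ and ω. Define

$$H=\sum_{i=1}^4\eta_i,\qquad g_0=s_{N+1}-1+\sum_l t_l,$$

$$g_i=\eta_i-D_i(t)+(D_i(0)-1)(1-\zeta)\quad(1\le i\le4),\qquad g=\sum_{i=1}^4 g_i .$$

Choose an integer K=O(Γ) larger than the sum of the absolute values of all coefficients of g₁,…,g₄.

**Problem T₀.** The initial nonbasic variables are

$$s_l+4-H\ \ (1\le l\le N+2),\qquad \zeta,\qquad\omega,\qquad\eta_1,\dots,\eta_4. \tag{8}$$

The objective is x₀=−ω. The other rows, in order, are:

(a) −γ;

(b) −K(g₀+ζ−1)−g;

(c) the rows of T\* other than the D_i;

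(d) g₁,…,g₄, then 2g₀+1−g and 2ζ−1−g₀;

(e) A_l=21s_l−16s_{l−1}+20−H, for 1≤l≤N+2;

(f) the variables (8).

Add ω to each row in (a)–(e). Also add −K′γ to each row in (b)–(d). Here K′=O(dK) is chosen so that the rows (b)–(d) are nonnegative whenever γ=−4, all s_l∈{−4,0}, and η_i=ζ=ω=0.

The problem has N+8=6d+19 nonbasic variables. Group (c) has 9d+7 rows, so n=21d+47. In the coordinates (8), the entries are at most 2m+O(d²Q) in absolute value. Setting the other variables (8) to zero and taking ω large gives a feasible point. Since x₀≤0, the problem is solvable.

**Lemma 8.** *The tableau T₀ is l-normal. Under every rule, after N+8 iterations and the deletion of columns as in §5, the nonbasic variables are t₁,…,t_N, and the rows (c) together with η₁,…,η₄ form T\*. The remaining rows are then nonnegative wherever (7) holds.*

*Proof.* The column of ω is positive in x₀, and we delete it.

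*First stage.* Suppose that s₁,…,s_{l−1} have replaced the first l−1 variables (8). Then H=0, these variables have value 0, and s_l,…,s_{N+2} have value −4. The only negative row is

$$A_l=21(s_l+4-H)+20H-16s_{l-1}-64.$$

With λ=21 its cut is s_l, which replaces s_l+4−H.

All these tableaux are l-normal. The column belonging to γ is positive in row (a), and so are the columns η_i until the last of the N+2 pivots. All other columns vanish in (a) and are positive in (b), by the choice of K. After this stage we delete the column γ.

*Second stage.* Now all s_l=0, g₀=−1 and g_i=η_i−1. The negative rows are g₁,…,g₄. They are pivoted in any order, with λ=1, and g_i replaces η_i, whose value becomes 1. All columns stay positive in (b). No other row becomes negative until the fourth of these pivots.

Then 2g₀+1−g is the only negative row. With λ=2 its cut is g₀, which replaces s_{N+1} and gives it the value 1. The columns t_l now vanish in (b), and they are lexicographically positive by Lemma 2. The other columns are positive in (b). During these steps H≤4 and all s_l∈{0,1}, so the rows (e) and (f) are nonnegative.

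Finally, 2ζ−1−g₀ is the only negative row. With λ=2 its cut ζ−1 replaces ζ.

The columns g₀,…,g₄ and ζ−1 are positive in (b), and we delete them. This leaves η_i=D_i(t), γ=0 and s_{N+1}=1−Σt_l. The rows (a), (b), (d), ζ and ω are nonnegative constants. Under (7) we have −H≥37 max|s_l|, so A_l≥0 and s_l+4−H≥0. ∎

*Proof of Theorem 2.* Consider an L-fair run, or the first-row run, on T₀. By Lemmas 7 and 8 and induction on the iterations, from iteration N+9 onward it is a run on T\* to which Lemma 6 applies, until C_d becomes negative. Rounds are finite and the run does not stop. By Lemma 4, b₁ therefore reaches F_d(m), and each increase of b₁ by 1 takes an iteration. ∎

**9.** The cyclic rule selects the first negative row after the one last selected. All its runs are n-fair. So are those of the rule that selects the row which has waited longest.

The random rule chooses uniformly among the negative rows. On any problem, the probability that its run is not L-fair is at most

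$$n\sum_{\tau\ge1}e^{-L\tau^{1/3}/n}\le n\int_0^\infty e^{-Lx^{1/3}/n}\,dx=\frac{6n^4}{L^3}.$$

The number n in Theorem 2 does not depend on L, so we may take L=n².

**Corollary.** *For d≥2 and m≥1 there is a solvable problem with 6d+19 nonbasic variables, n=21d+47 rows and entries at most 2m+O(d¹¹) on which the cyclic, longest-waiting and first-row rules each take at least F_d(m) iterations. The random rule does so with probability at least 1−6/n².*

For example, with 37 nonbasic variables, 110 rows and entries at most 2m+O(1), these rules need more iterations than a tower of m twos. For m=d, the problem has size polynomial in d and the estimate is F_d(d). Thus no primitive recursive function of the input size bounds the number of iterations. By Theorems 1 and 2, the worst case of L-fair runs with r nonbasic variables lies at a level Θ(r) of the hierarchy.

**10.** Finkelstein [2] also showed that his example produces entries of order q^{r−2}/r. In T₀, the variable b₁ is one of the t_l, so b₁+4−H is one of the rows (f). By (7), its value is at least b₁. This gives the following.

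**Theorem 3.** *In every L-fair run on the problem T₀ of Theorem 2, and in the first-row run, some tableau contains an entry of size at least F_d(m).*
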